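\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dimH}{\dim_{\mathcal{H}}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Win}{\operatorname{Win}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\cyl}[1]{\llbracket #1\rrbracket}

\title{A $\log^*$ Threshold for Binary Games\\ with an Arbitrary Order of Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

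\begin{document}
\maketitle

\begin{abstract}
Bella\"iche and Rosenzweig showed that Player II wins the alternating binary game whenever the target has Hausdorff dimension below $\frac12$. We determine how far criteria of this kind extend when the order of moves is an arbitrary sequence, fixed in advance. Let $h$ be a gauge with $h(r)/r$ non-increasing. We prove that Player I wins every Borel target of positive $\HH^h$-measure, under some order that gives Player II a positive lower density of the moves, if and only if $\log(h(r)/r)\le C^{\log^*(1/r)}$ for some $C$ and all small $r$. In particular, there is a compact target of dimension $1$ that Player II wins under every such order. For this target, the payoff that can be guaranteed in the dyadic Hausdorff dimension game drops from $1$ to $0$ if the sizes of the offers are fixed in advance. We also give a sharp bound, in terms of the dimension of the target, on the dimension of the set of orders under which Player II has no winning strategy.
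\end{abstract}

\section{Introduction}

\paragraph{Binary games with a turn order.}
Let $\N=\{0,1,\dots\}$, and let $\Omega=\{0,1\}^{\N}$ carry the metric $d_2(x,y)=2^{-\min\{n\mid x_n\ne y_n\}}$. A \emph{target} $W\subseteq\Omega$ and a \emph{turn order} $\tau\in\Omega$, both known to the players, define a game $G(\tau,W)$ of perfect information. At each stage $n\in\N$:
\begin{itemize}
\item If $\tau_n=0$, Player I chooses the digit $x_n\in\{0,1\}$.
\item If $\tau_n=1$, Player II chooses it.
\end{itemize}
Player I wins if and only if $x\in W$. The order $\langle0,1,0,1,\dots\rangle$ gives the binary game of Gale and Stewart (1953, \cite{GS}). The \emph{density}, \emph{lower density}, and \emph{upper density} of $\tau$ are those of the set $\{n\mid\tau_n=1\}$. They measure Player II's share of the moves.

\paragraph{What does the size of the target decide?}
Bella\"iche and Rosenzweig (2026, \cite{BR}) proved that Player II wins the alternating game if $\dimH(W)<\frac12$. They also showed that in every dimension from $\frac12$ to $1$ either player may be the winner. Their examples are tailored to the alternating order, so two questions remain. Is a large target won by Player I under \emph{some} order that leaves her opponent a positive share? And if $\frac12\le\dimH(W)<1$, under \emph{how many} orders can Player II fail to win?

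\begin{example}\label{ex:FM}
Let $M\subseteq\N$ have density $s$, and let $F_M$ be the set of sequences that vanish outside $M$. Then $\dimH(F_M)=s$ \cite[Proposition 3.3]{BR}. Player I wins $G(\tau,F_M)$ exactly when $\tau\in F_M$. Thus she can concede a share $s$ of the moves, provided that she may say in advance which ones.
\end{example}

\paragraph{Hausdorff dimension games.}
If the concessions need not be announced, every Borel set behaves like Example~\ref{ex:FM}. In the \emph{dyadic Hausdorff dimension game}, the main tool of \cite{BR}, Player 1 first fixes $k\ge1$. At each step $n$ she offers a non-empty set $A_n\subseteq\{0,1\}^k$, from which Player 2 selects a block. Her payoff is
$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\log_{2^k}|A_n|$$
if the concatenation of the selected blocks lies in $W$, and $-1$ otherwise. By a theorem of Das, Fishman, Simmons, and Urba\'nski (2024, \cite{DFSU}; see \cite[Theorem 3.1]{BR}), the value is $\dimH(W)$ for every non-empty Borel set $W$.

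Call a pure strategy of Player 1 \emph{oblivious} if the numbers $|A_n|$ do not depend on the choices of Player 2. The sets $A_n$ themselves may depend on them. A winning strategy of Player I in $G(\tau,W)$ gives an oblivious strategy with $k=1$ that guarantees the lower density of $\tau$.

\paragraph{Main result.}
Dimension is too coarse to settle the first question, so we use Hausdorff measures $\HH^h$. A \emph{gauge} is a continuous non-decreasing function $h\colon[0,1]\to[0,1]$ that vanishes exactly at $0$, normalized by $h(1)=1$. Its \emph{deficiency} is
$$D_h(n)=\log_2\bigl(2^nh(2^{-n})\bigr).$$
If $h(r)/r$ is non-increasing, then $D_h$ is non-negative and non-decreasing. For $h(r)=r^s$ we have $D_h(n)=(1-s)n$.

Put $\tow(0)=1$ and $\tow(a+1)=2^{\tow(a)}$, and let $\log^*n$ be the least $a$ with $n\le\tow(a)$. Write $H(p)=-p\log_2p-(1-p)\log_2(1-p)$. The decisive condition is
\begin{equation}\label{eq:star}
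D_h(n)\le C^{\log^*n}\quad\text{for some $C\ge1$ and all large $n$.}
\end{equation}

\begin{theorem}\label{thm:main}
Let $h$ be a gauge such that $h(r)/r$ is non-increasing.
\begin{enumerate}
\item Suppose that \eqref{eq:star} holds. Then there is $\eta\in(0,\frac12)$, depending only on $h$, such that for every Borel set $W$ with $\HH^h(W)>0$, Player I can guarantee a win in $G(\tau,W)$ for some $\tau$ of density $\eta$. The set of these orders has Hausdorff dimension $H(\eta)$.
\item Suppose that \eqref{eq:star} fails. Then there is a compact set $W$ with $\HH^h(W)\ge1$ such that Player II can guarantee a win in $G(\tau,W)$ for every $\tau$ of positive lower density. Moreover, no oblivious strategy guarantees a positive payoff in the dyadic Hausdorff dimension game with target $W$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:star} fails for $h(r)=r\ln(e/r)$, and it still fails if the logarithm is iterated any fixed number of times. Hence we obtain the following.

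\begin{corollary}\label{cor:one}
There is a compact set $W$ of Hausdorff dimension $1$ that Player II wins under every order of positive lower density. The dyadic Hausdorff dimension game with target $W$ has value $1$, while no oblivious strategy guarantees more than $0$.
\end{corollary}

The function $\log^*$ appears for the following reason. A constraint near stage $n$ can be made to restrict Player I at stages polylogarithmic in $n$, and this restriction can in turn be passed further back. Each transfer weakens the constraint by a constant factor, and about $\log^*n$ transfers bring it to the beginning of the game.

\paragraph{Exceptional orders.}
Our second result answers the second question. Let $\Exc(W)$ be the set of orders under which Player II has no winning strategy, and let $\Exc_p(W)$ consist of those whose lower density is at least $p$.

\begin{theorem}\label{thm:exc}
Let $W\subseteq\Omega$ be any set, let $s=\dimH(W)$, and let $0<p\le1$.
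\begin{enumerate}
\item $\HH^h(\Exc(W))\le\HH^h(W)$ for every gauge $h$. In particular, $\dimH(\Exc(W))\le s$.
\item If $s<p$, then $\Exc_p(W)$ is empty. If $s\ge p$, then
$$\dimH(\Exc_p(W))\le s\cdot H\bigl(\max\{\tfrac ps,\tfrac12\}\bigr).$$
\end{enumerate}
For all $0<p\le s\le1$, some compact set of dimension $s$ attains the last bound.
\end{theorem}

For $p=\frac12$ and $s<\frac12$ this contains the criterion of \cite{BR}. As $s$ increases from $\frac12$ to $1$, the bound $sH(\frac1{2s})$ rises continuously from $0$ to $1$.

\paragraph{Winning shifts and Ramsey theory for trees.}
The set of orders under which Player I wins was introduced by Salo and T\"orm\"a (2014, \cite{ST}). In a binary game of finite length it has the same cardinality as the target. This identity also appears, in the language of order shattering, in Anstee, R\'onyai, and Sali (2002, \cite{ARS}). It answers the first question positively for subshifts of positive entropy and for Borel sets of positive Lebesgue measure. It also yields the case $h(r)=r$ of Theorem~\ref{thm:exc}(1).

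A strategy of Player I is a subtree in which, on each level, either every node splits or none does. Such subtrees are studied in the Ramsey theory of Furstenberg and Weiss (2003, \cite{FW}). It follows from Pach, Solymosi, and Tardos (2012, \cite{PST}) that a binary tree of depth $n$ with $2^{sn}$ leaves, $s>0$, contains one with linearly many splitting levels. Infinite subtrees of dense subsets of homogeneous trees were found by Dodos, Kanellopoulos, and Karagiannis (2013, \cite{DKK}) and by Tyros (2013, \cite{Ty}). Theorem~\ref{thm:main} shows that the linear bound does not survive the passage to infinite trees, even in dimension $1$, and it identifies the size condition that restores it.

\paragraph{}
Section~\ref{sec:pre} collects notation and known facts. Sections~\ref{sec:pos} and~\ref{sec:neg} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:exc} proves Theorem~\ref{thm:exc} and derives two corollaries. Section~\ref{sec:ext} finds the very different threshold for upper density. Two auxiliary lemmas are proved in Appendix~\ref{app}.

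\section{Preliminaries}\label{sec:pre}
In this section we fix notation and state the results that we use.

\subsection{Games with a Turn Order}
For a word $w$, let $\len(w)$ be its length, $|w|_1$ its number of ones, and $\cyl w\subseteq\Omega$ its cylinder. For a set $P$ of words, put $\cyl P=\bigcup_{w\in P}\cyl w$. The prefix of $x$ of length $n$ is $x|_n$. We denote by $\beta_\eta$ the law of a finite or infinite sequence of independent digits, each equal to $1$ with probability $\eta$.

All our games become alternating-move games on a tree once dummy moves are inserted. By Martin (1975, \cite{Ma}), they are determined when the target is Borel.

Let $\Win(W)$ be the set of orders under which Player I has a winning strategy. We use the same notation for games of finite length $L$, where $W,\Win(W)\subseteq\{0,1\}^L$. The set $\Win(W)$ is \emph{decreasing}, that is, closed under changing ones to zeros. Indeed, Player I can play $0$ at the stages that she gains and treat these digits as moves of her opponent. With $W_a=\{y\mid ay\in W\}$, considering the first move gives
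\begin{equation}\label{eq:rec}
\Win(W)=0\bigl(\Win(W_0)\cup\Win(W_1)\bigr)\ \cup\ 1\bigl(\Win(W_0)\cap\Win(W_1)\bigr).
\end{equation}

The next lemma combines the counting identity of \cite{ARS,ST} with the union trick of Bollob\'as and Thomason (1987, \cite{BT}).

\begin{lemma}\label{lem:bias}
Let $A\subseteq\{0,1\}^L$, let $r\ge1$ be an integer, and let $\eta=1-2^{-1/r}$. Then $\beta_\eta(\Win(A))\ge(2^{-L}|A|)^{1/r}$.
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $|\Win(A)|=|\Win(A_0)|+|\Win(A_1)|$, so $|\Win(A)|=|A|$ by induction on $L$. The coordinatewise maximum of $r$ independent samples from $\beta_\eta$ is uniformly distributed. It therefore lies in $\Win(A)$ with probability $2^{-L}|A|$. When it does, all $r$ samples lie in $\Win(A)$.
\end{proof}

We also need two classical inequalities. By Harris (1960, \cite{Ha}), decreasing sets $E_1,\dots,E_m\subseteq\{0,1\}^L$ satisfy $\beta_\eta(\bigcap E_i)\ge\prod\beta_\eta(E_i)$. By Hoeffding's inequality, the words $w\in\{0,1\}^L$ with $\bigl||w|_1-\eta L\bigr|\ge\varepsilon L$ have total $\beta_\eta$-probability at most $2e^{-2\varepsilon^2L}$.

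\subsection{Hausdorff Measures}
Let $\HH^h_m(W)$ be the infimum of $\sum_{w\in P}h(2^{-\len(w)})$ over all sets $P$ of words of length at least $m$ with $W\subseteq\cyl P$. A set of diameter $2^{-n}$ lies in a cylinder of the same diameter, so $\HH^h(W)=\lim_m\HH^h_m(W)$. A cover of small cost uses only long words, so $\HH^h(W)>0$ if and only if $\HH^h_0(W)>0$.

We use the following standard facts; see \cite[Chapter 1]{BP}. Let $\mu$ be a Borel probability measure on $\Omega$.
\begin{itemize}
\item \emph{Mass distribution principle.} If $\mu(W)=1$ and $\mu(\cyl w)\le h(2^{-\len(w)})$ for all sufficiently long words $w$, then $\HH^h(W)\ge1$.
\item \emph{Billingsley's lemma.} If $\liminf_n-\frac1n\log_2\mu(\cyl{x|_n})\ge t$ for $\mu$-almost every $x$, then every set of positive outer $\mu$-measure has dimension at least $t$.
\item \emph{Besicovitch--Eggleston theorem.} For $0\le p\le\frac12$, the sequences of density $p$ form a set of dimension $H(p)$, and so do the sequences of lower density at most $p$.
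\end{itemize}

\section{Winning Orders for Player I}\label{sec:pos}
In this section we prove Theorem~\ref{thm:main}(1). We first pass to a regular subset of the target. We then draw the order at random, one block at a time, from the last block to the first.

\begin{lemma}\label{lem:thick}
Let $h$ be a gauge, let $W$ be Borel, let $0=n_0<n_1<\cdots$ be integers, and let $b_0,b_1,\ldots\ge0$ satisfy
$$\sum_{i\in\N}2^{D_h(n_{i+1})-b_i}<\HH^h_0(W).$$
Then there are non-empty sets $K_i\subseteq\{0,1\}^{n_i}$ with the following properties.
\begin{itemize}
\item Every word in $K_{i+1}$ extends a word in $K_i$.
\item For every $v\in K_i$, a proportion of at least $2^{-b_i}$ of the extensions of $v$ of length $n_{i+1}$ lies in $K_{i+1}$.
\item If $x|_{n_i}\in K_i$ for every $i$, then $x\in W$.
\end{itemize}
\end{lemma}
Similar pruning arguments are familiar for closed sets of positive measure; compare \cite[Lemma 3.2]{BZ}. The proof, by a variant of the dimension game, is in Appendix~\ref{app}.

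\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $n_0=0$ and $n_{i+1}=4^{n_i}$. Since $4^n\le2^{2^n}$, induction gives $n_{i+1}\le\tow(2i)$. By \eqref{eq:star}, there are a constant $A$ and an integer $B\ge2$, both depending only on $h$, such that $D_h(n_{i+1})\le AB^i$ for every $i$. Put
$$\eta=1-2^{-1/(2B)},\qquad b_i=bB^i,$$
where $b\ge1$ is large enough for Lemma~\ref{lem:thick} to apply to $W$. Let $K_i$ be the resulting sets.

\emph{Step 1: one block.}
Fix a horizon $m\ge1$. Write $\tau^i$ for the restriction of $\tau$ to $[n_i,n_{i+1})$. Set $Y_m=K_m$. For $i<m$, let $Y_i$ consist of the words $v\in K_i$ from which Player I, under the order $\tau^i$, can force the play to reach $Y_{i+1}$. Thus $Y_i$ depends only on $\tau^i,\dots,\tau^{m-1}$.

For $i\ge1$, call $Y_i$ \emph{spread} if, for every $u\in K_{i-1}$, it contains a proportion of at least $2^{-4b_{i-1}}$ of the extensions of $u$ of length $n_i$. Call $Y_0$ spread if it contains the empty word. Note that $Y_m$ is spread. Put
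$$\kappa_0=4b_0,\qquad\kappa_i=4b_{i-1}2^{n_{i-1}}=4bB^{i-1}\sqrt{n_i}\quad(i\ge1).$$
We claim that if $Y_{i+1}$ is a fixed spread set and $\tau^i$ has law $\beta_\eta$, then $Y_i$ is spread with probability at least $2^{-\kappa_i}$.

By Lemma~\ref{lem:bias} with $r=2B$, every $v\in K_i$ belongs to $Y_i$ with probability at least $2^{-2b_i/B}$. This proves the claim for $i=0$. Let $i\ge1$, so that this bound equals $2^{-2b_{i-1}}$, and put $\rho=2^{-4b_{i-1}}$. For $u\in K_{i-1}$, let $X_u$ be the proportion of the extensions of $u$ of length $n_i$ that lie in $Y_i$. Then
$$\mathbb E[X_u]\ge2^{-b_{i-1}}\cdot2^{-2b_{i-1}}\ge2\rho.$$
Since $X_u\le1$, the event $\{X_u\ge\rho\}$ has probability at least $\rho$. These events are decreasing in $\tau^i$, and there are at most $2^{n_{i-1}}$ of them. The claim follows from Harris's inequality.

\emph{Step 2: a law on orders.}
Draw $\tau^{m-1},\tau^{m-2},\dots,\tau^0$ successively, where $\tau^i$ has law $\beta_\eta$ conditioned on $Y_i$ being spread. Complete $\tau$ by zeros, and call its law $\nu_m$. Since $Y_0$ is spread, Player I can force $x|_{n_m}\in K_m$ under $\nu_m$-almost every order.

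Given the later blocks, the law of $\tau^j$ is at most $2^{\kappa_j}\beta_\eta$. Hence every word $\sigma$ with $n_i<\len(\sigma)\le n_{i+1}\le n_m$ satisfies
$$\nu_m(\cyl\sigma)\le2^{\kappa_0+\dots+\kappa_i}\beta_\eta(\cyl\sigma).$$
The sequence $n_i$ grows faster than any exponential, so $\kappa_0+\dots+\kappa_i=o(n_i)$. Let $\nu$ be a weak limit of a subsequence of $(\nu_m)$. Cylinders are clopen, and therefore
\begin{equation}\label{eq:dom}
\nu(\cyl\sigma)\le2^{o(n)}\beta_\eta(\cyl\sigma)\quad\text{uniformly over }\sigma\in\{0,1\}^n.
\end{equation}

For each $i$, the orders under which Player I can force $x|_{n_i}\in K_i$ form a clopen set. This set has full $\nu_m$-measure for all $m>i$, and hence full $\nu$-measure. For $\nu$-almost every $\tau$, the sets of strategies that force $x|_{n_i}\in K_i$ are therefore non-empty. They are also closed and nested in the compact space of strategies. A strategy in their intersection wins $G(\tau,W)$.

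\emph{Step 3: density and dimension.}
By \eqref{eq:dom}, Hoeffding's inequality, and the Borel--Cantelli lemma, $\nu$-almost every $\tau$ has density $\eta$. For such $\tau$, \eqref{eq:dom} gives $\liminf_n-\frac1n\log_2\nu(\cyl{\tau|_n})\ge H(\eta)$. By Billingsley's lemma, the winning orders of density $\eta$ form a set of dimension at least $H(\eta)$. The Besicovitch--Eggleston theorem gives the reverse inequality.
\end{proof}

\section{A Large Target That Player II Wins}\label{sec:neg}
In this section we prove Theorem~\ref{thm:main}(2). The target requires a few digits to vanish, and their locations are found by following pointers stored in the play itself. Player II steers one chain of pointers to a stage that belongs to her.

To treat oblivious strategies at the same time, we use the following game.

\begin{definition}[block game]
Let $k\ge1$ and $\Sigma=\{0,1\}^k$, and identify $\Omega$ with $\Sigma^\N$. In the game $G_k(\tau,W)$, a block $x_n\in\Sigma$ is selected at each step $n$. If $\tau_n=0$, Player I selects it. If $\tau_n=1$, she offers two distinct blocks and Player II selects one of them. Player I wins if and only if $x\in W$.
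\end{definition}

The game $G_1(\tau,W)$ is $G(\tau,W)$. Suppose that an oblivious strategy with block length $k$ guarantees a positive payoff for the target $W$. Put $\tau_n=1$ exactly when $|A_n|\ge2$. Since $\log_{2^k}|A_n|\le\tau_n$, the order $\tau$ has positive lower density. Reducing each offer with $|A_n|\ge2$ to two blocks gives a winning strategy for Player I in $G_k(\tau,W)$. It therefore suffices to construct $W$ so that Player II wins $G_k(\tau,W)$ for every $k$ and every $\tau$ of positive lower density.

\subsection{Pointers}
In this subsection we fix integers $k\ge1$ and $j\ge3$, and put $\varepsilon=1/j$ and $R=3kj^2$. Words are over $\Sigma$, and lengths are counted in blocks.

Call an integer $\ell\ge1$ \emph{loaded} for $\tau$ if
$$\tau_{\ell-t}+\dots+\tau_{\ell-1}\ge\varepsilon t\quad\text{for every }1\le t\le\ell.$$
In particular, $\tau_{\ell-1}=1$ when $\ell$ is loaded. The next lemma is a case of the lemma of Pliss (1972, \cite{Pl}).

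\begin{lemma}\label{lem:pliss}
If $\tau_0+\dots+\tau_{N-1}\ge3\varepsilon N$, then at least $\varepsilon N$ integers in $(\varepsilon N,N]$ are loaded.
\end{lemma}
\begin{proof}
Let $S(\ell)=\tau_0+\dots+\tau_{\ell-1}-\varepsilon\ell$. Then $S(0)=0$, $S(N)\ge2\varepsilon N$, and $S$ increases by at most $1$ at each step. Hence at least $2\varepsilon N$ integers $\ell\in[1,N]$ satisfy $S(\ell)>\max_{\ell'<\ell}S(\ell')$. All of them are loaded, and at most $\varepsilon N$ of them lie in $[1,\varepsilon N]$.
\end{proof}

Put $N_{-1}=0$, and let $N_{i+1}=2^{\lceil\sqrt{N_i}\rceil}$ for $i\ge0$. Choose the integer $N_0\ge j$ so large that, for every $i\ge0$,
\begin{equation}\label{eq:scales}
N_i\le\tfrac\varepsilon2N_{i+1},\quad k(N_i+1)\le N_{i+1},\quad3N_{i+1}<2^{\varepsilon^2N_i/2},\quad2^{N_i}\le N_{i+2}.
\end{equation}
This is possible because each inequality holds once $N_i$ is large, and the first makes the sequence increasing. Let $J_i=(\varepsilon N_i,N_i]\cap\N$. Call $\tau$ \emph{admissible} if $\tau_0+\dots+\tau_{N_i-1}\ge3\varepsilon N_i$ for every $i\ge0$.

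\begin{lemma}\label{lem:pointer}
For every $i\ge0$ there is a map $\Lambda_i$, from the words whose length lies in $J_i$ to $(J_{i+1})^R$, with the following property. Let $\tau$ be admissible, let $\ell\in J_i$ be loaded, and let $v$ be a word of length at most $N_{i-1}$. Starting from $v$ in the block game with order $\tau$, Player II can force some coordinate of $\Lambda_i(x|_\ell)$ to be loaded.
\end{lemma}
\begin{proof}
Choose all coordinates of all values of $\Lambda_i$ independently and uniformly from $J_{i+1}$. Fix $\tau$, $\ell$, and $v$ as in the statement.

Call a word $w$ of length $\ell$ \emph{safe} if no coordinate of $\Lambda_i(w)$ is loaded. Recursively, call a word of length $n<\ell$ safe if at least $1+\tau_n$ of its $2^k$ children are safe. From a word of length less than $\ell$ that is not safe, Player II can ensure that the next word is not safe either. So she succeeds whenever $v$ is not safe.

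Let $p_t$ be the probability that a given word of length $\ell-t$ is safe. It does not depend on the word. By Lemma~\ref{lem:pliss},
$$p_0\le(1-\varepsilon)^R\le2^{-\varepsilon R}=2^{-3k/\varepsilon}.$$
The children of a word are safe independently of one another. Thus $p_t\le2^kp_{t-1}$ if $\tau_{\ell-t}=0$, and $p_t\le(2^kp_{t-1})^2$ if $\tau_{\ell-t}=1$. Put $c_0=0$, $c_t=\tau_{\ell-t}+\dots+\tau_{\ell-1}$, and $z_t=p_t^{\,2^{-c_t}}$. In both cases,
$$z_t\le2^{k2^{-c_{t-1}}}z_{t-1}.$$
Since $\ell$ is loaded, $c_t\ge\varepsilon t$. Moreover, $\sum_{t\ge0}2^{-\varepsilon t}\le2/\varepsilon$. Hence $z_t\le2^{2k/\varepsilon}p_0\le\frac12$, and so
$$p_t\le2^{-2^{\varepsilon t}}.$$
By \eqref{eq:scales}, $\ell-\len(v)\ge\varepsilon N_i/2$. Therefore $v$ is safe with probability at most $2^{-2^{\varepsilon^2N_i/2}}<2^{-3N_{i+1}}$.

This event depends on $\tau$ only through $\tau_0,\dots,\tau_{N_{i+1}-1}$. The number of choices of these digits, of $\ell$, and of $v$ is at most
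$$2^{N_{i+1}}\cdot N_i\cdot2^{k(N_{i-1}+1)}\le2^{3N_{i+1}}.$$
By the union bound, some realization of $\Lambda_i$ works for all of them.
\end{proof}

Fix such maps. For $x\in\Sigma^\N$, let $L_0(x)=J_0$, and let $L_{i+1}(x)\subseteq J_{i+1}$ be the set of all coordinates of the vectors $\Lambda_i(x|_\ell)$, $\ell\in L_i(x)$.

\begin{definition}[trap]
The \emph{$(k,j)$-trap of depth $m\ge1$} is the clopen set of all $x\in\Sigma^\N$ such that $x_{\ell-1}$ is the zero block for every $\ell\in L_m(x)$.
\end{definition}

We have $|L_m(x)|\le N_0R^m$, so along any sequence the trap forces at most $kN_0R^m$ binary digits to vanish. The locations of these digits are determined by the first $N_{m-1}$ blocks. By \eqref{eq:scales}, all of them come after those blocks.

\begin{lemma}\label{lem:trap}
If $V$ is a $(k,j)$-trap and $\tau$ is admissible, then Player II can guarantee a win in $G_k(\tau,V)$.
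\end{lemma}
\begin{proof}
Let $m$ be the depth. By Lemma~\ref{lem:pliss}, there is a loaded $\ell_0\in J_0$. Suppose that $i<m$, that at most $N_{i-1}$ blocks have been played, and that Player II has secured a loaded $\ell_i\in L_i(x)$. By Lemma~\ref{lem:pointer}, she can force $\Lambda_i(x|_{\ell_i})$ to have a loaded coordinate $\ell_{i+1}$. Then $\ell_{i+1}\in L_{i+1}(x)$, and $\ell_i\le N_i$ blocks have been played.

After at most $N_{m-1}$ blocks she has thus secured a loaded $\ell_m\in L_m(x)$. Step $\ell_m-1$ is still to come, and $\tau_{\ell_m-1}=1$. One of the two blocks offered at that step is non-zero, and she selects it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(2)}
In this subsection we intersect countably many traps. Each is chosen so deep that the gauge can pay for its forced digits.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Enumerate the pairs $(k,j)$ by $e=1,2,\dots$. We claim that for the $e$-th pair there is a depth $m\ge1$ with
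\begin{equation}\label{eq:budget}
kN_0R^m\le2^{-e}D_h(N_{m-1}).
\end{equation}
Otherwise, $D_h(N_i)\le AR^i$ for every $i\ge0$, where $A=2^ekN_0R$. By \eqref{eq:scales}, $N_{2a}\ge\tow(a)$ for every $a$. Since $D_h$ is non-decreasing, every $n\ge2$ would then satisfy
$$D_h(n)\le D_h(N_{2\log^*n})\le(AR^2)^{\log^*n}.$$
This contradicts the failure of \eqref{eq:star}.

Let $V_e$ be the trap of this depth, and let $W=\bigcap_eV_e$, a compact set. Generate a random sequence digit by digit. Write $0$ if some $V_e$ forces the current digit, which the previous digits decide, and toss a fair coin otherwise. The resulting law $\mu$ satisfies $\mu(W)=1$.

The trap $V_e$ can force one of the first $n$ digits only if its number $N_{m-1}$ is smaller than $n$. By \eqref{eq:budget}, it then forces at most $2^{-e}D_h(n)$ digits. Hence at most $D_h(n)$ of the first $n$ digits are forced, and
$$\mu(\cyl w)\le2^{-n+D_h(n)}=h(2^{-n})\quad\text{for every }w\in\{0,1\}^n.$$
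By the mass distribution principle, $\HH^h(W)\ge1$.

Finally, let $k\ge1$, and let $\tau$ have positive lower density. For large $j$ we have $\tau_0+\dots+\tau_{n-1}\ge3n/j$ for all $n\ge j$. Since $N_0\ge j$, the order $\tau$ is admissible for the pair $(k,j)$. By Lemma~\ref{lem:trap}, Player II can force the play out of the corresponding trap, and hence out of $W$.
\end{proof}

\section{The Set of Exceptional Orders}\label{sec:exc}
In this section we prove Theorem~\ref{thm:exc}. The main step extends the counting identity to an inequality for weighted covers by words of different lengths.

\subsection{A Weighted Covering Inequality}
Let $\gamma\ge1$, let $\lambda=2^\gamma-1$, and let $a=(a_n)_{n\in\N}$ be a sequence in $(0,\infty]$. Give the word $\sigma$ the cost $c(\sigma)=\lambda^{|\sigma|_1}a_{\len(\sigma)}^\gamma$. Put $c(P)=\sum_{\sigma\in P}c(\sigma)$ and
$$\mathcal C_{\gamma,a}(A)=\inf\{c(P)\mid A\subseteq\cyl P\}.$$
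The following properties are standard for dyadic contents (see, for example, \cite{YY}). Appendix~\ref{app} contains a proof.

\begin{lemma}\label{lem:content}
The function $\mathcal C=\mathcal C_{\gamma,a}$ satisfies $\mathcal C(A\cup B)+\mathcal C(A\cap B)\le\mathcal C(A)+\mathcal C(B)$. If $A_1\subseteq A_2\subseteq\cdots$, then $\mathcal C(\bigcup_nA_n)=\sup_n\mathcal C(A_n)$.
\end{lemma}

\begin{proposition}\label{prop:cover}
Every $W\subseteq\Omega$ satisfies $\mathcal C_{\gamma,a}(\Exc(W))\le\mathcal C_{1,a}(W)^\gamma$.
\end{proposition}
\begin{proof}
Let $W\subseteq\cyl P$. Open games are determined, so $\Exc(W)\subseteq\Win(\cyl P)$. It suffices to prove that
\begin{equation}\label{eq:cover}
\mathcal C_{\gamma,a}(\Win(\cyl P))\le\Bigl(\sum_{w\in P}a_{\len(w)}\Bigr)^\gamma
\end{equation}
whenever the right-hand side is finite. The plays consistent with a strategy form a compact set. Hence $\Win(\cyl P)$ is the increasing union of the sets $\Win(\cyl{P\cap\{0,1\}^{\le n}})$. By Lemma~\ref{lem:content}, we may assume that $P$ is finite.

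We prove \eqref{eq:cover} for all sequences $a$, by induction on the maximal length of a word in $P$. It is clear if $P$ is empty or contains the empty word. Otherwise, write $P=0P_0\cup1P_1$, let $a'_n=a_{n+1}$, and put $\mathcal C'=\mathcal C_{\gamma,a'}$. For $i=0,1$, let
$$A_i=\Win(\cyl{P_i}),\qquad y_i=\sum_{w\in P_i}a'_{\len(w)}.$$
The recursion \eqref{eq:rec} is symmetric in $A_0$ and $A_1$, so we may assume that $y_0\ge y_1$. By \eqref{eq:rec}, Lemma~\ref{lem:content}, and the induction hypothesis,
\begin{align*}
\mathcal C_{\gamma,a}(\Win(\cyl P))&\le\mathcal C'(A_0\cup A_1)+\lambda\,\mathcal C'(A_0\cap A_1)\\
&\le\mathcal C'(A_0)+\mathcal C'(A_1)+(\lambda-1)\,\mathcal C'(A_1)\\
&\le y_0^\gamma+\lambda y_1^\gamma\le(y_0+y_1)^\gamma.
\end{align*}
The last inequality holds because $y\mapsto(y+y_1)^\gamma-y^\gamma$ is non-decreasing and equals $\lambda y_1^\gamma$ at $y=y_1$.
\end{proof}

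\subsection{Proof of Theorem~\ref{thm:exc}}
\begin{proof}[Proof of Theorem~\ref{thm:exc}]
For Item 1, apply Proposition~\ref{prop:cover} with $\gamma=1$, taking $a_n=h(2^{-n})$ for $n\ge m$ and $a_n=\infty$ for $n<m$. Then let $m\to\infty$.

For Item 2, fix $s'>s$, $0<p'<p$, and $\gamma\ge1$. Put
$$a_n=2^{-s'n},\qquad t=\gamma s'-p'\log_2(2^\gamma-1).$$
Then $\mathcal C_{1,a}(W)=0$, so $\Exc(W)$ has covers $P_1,P_2,\dots$ with $c(P_m)\le2^{-m}$. Every word has positive cost, so the minimal length of a word in $P_m$ tends to infinity.

Let $P'_m$ consist of the words $\sigma\in P_m$ with $|\sigma|_1\ge p'\len(\sigma)$. Every order in $\Exc_p(W)$ belongs to $\cyl{P'_m}$ for all large $m$, and
$$\sum_{\sigma\in P'_m}2^{-t\len(\sigma)}\le c(P_m)\le2^{-m}.$$
If $t\le0$, every $P'_m$ is therefore empty, and so is $\Exc_p(W)$. If $t>0$, the covers $\bigcup_{m\ge n}P'_m$ show that $\dimH(\Exc_p(W))\le t$.

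When $s<p$, we get $t\le0$ by taking $s'<p'$ and $\gamma$ large. When $s\ge p$, we let $s'\to s$ and $p'\to p$ and obtain
$$\dimH(\Exc_p(W))\le\gamma s-p\log_2(2^\gamma-1)\quad\text{for every }\gamma\ge1.$$
If $s\ge2p$, the choice $\gamma=1$ gives $s=sH(\frac12)$. If $p<s<2p$, the choice $2^\gamma=s/(s-p)$ gives $sH(p/s)$. If $s=p$, letting $\gamma\to\infty$ gives $0=sH(1)$.

For sharpness, take $W=F_M$ as in Example~\ref{ex:FM}, and let $q=\max\{\frac ps,\frac12\}$. Let $\nu$ be the law of an order that vanishes outside $M$ and has law $\beta_q$ on $M$. By the law of large numbers, $\nu$-almost every $\tau$ has density $qs\ge p$ and satisfies $-\frac1n\log_2\nu(\cyl{\tau|_n})\to sH(q)$. Player I wins under all these orders, so Billingsley's lemma gives $\dimH(\Exc_p(F_M))\ge sH(q)$.
\end{proof}

Item 1 cannot be reversed. For the set $W$ in Corollary~\ref{cor:one}, every order in $\Exc(W)$ has lower density $0$. Thus $\dimH(\Exc(W))=0$, although $\dimH(W)=1$.

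\subsection{Corollaries of Theorem~\ref{thm:exc}}
In this subsection we find the number that replaces the threshold $\frac12$ for a family of orders and for a random order.

\begin{corollary}
Let $\emptyset\ne\Theta\subseteq\Omega$, and let $\Theta^\downarrow$ be the smallest decreasing set that contains $\Theta$. The least dimension of a target that Player I wins under every order in $\Theta$ is $\dimH(\Theta^\downarrow)$.
\end{corollary}
\begin{proof}
Player I wins the target $\Theta^\downarrow$ by always playing $0$. Conversely, $\Theta\subseteq\Win(W)$ implies $\Theta^\downarrow\subseteq\Win(W)\subseteq\Exc(W)$, and Theorem~\ref{thm:exc}(1) applies.
\end{proof}

\begin{corollary}
Let $0<p\le\frac12$. If $\dimH(W)<H(p)$, then Player II can guarantee a win in $G(\tau,W)$ for $\beta_p$-almost every $\tau$. There is a target of dimension $H(p)$ that Player I wins for $\beta_p$-almost every $\tau$.
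\end{corollary}
\begin{proof}
By Billingsley's lemma, sets of dimension less than $H(p)$ are $\beta_p$-null. The first claim thus follows from Theorem~\ref{thm:exc}(1). For the second, take the set of sequences of lower density at most $p$, and let Player I always play $0$.
\end{proof}

\section{An Extension to Upper Density}\label{sec:ext}
In this section we show that the function $\log^*$ is specific to lower density. If Player I may keep all the moves for long stretches, a much weaker condition suffices.

\begin{theorem}\label{thm:upper}
Let $h$ be a gauge such that $h(r)/r$ is non-increasing.
\begin{enumerate}
\item If $\liminf_nD_h(n)/n=0$, then Player I wins every Borel set $W$ with $\HH^h(W)>0$ under some order of upper density at least $\frac12$.
\item Otherwise, there is a compact set $W$ with $\HH^h(W)\ge1$ that Player II wins under every order of positive upper density.
\end{enumerate}
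\end{theorem}
\begin{proof}
For Item 1, choose $b\ge1$ with $2^{1-b}<\HH^h_0(W)$. Choose $0=n_0<n_1<\cdots$ recursively so that the numbers $b_i=D_h(n_{i+1})+i+b$ satisfy $b_i2^{n_i}\le n_{i+1}/(i+1)$. In particular, $n_i=o(n_{i+1})$. Let $K_i$ be given by Lemma~\ref{lem:thick}.

Consider a uniformly random order on $[n_i,n_{i+1})$. By Lemma~\ref{lem:bias} with $r=1$ and Harris's inequality, it allows Player I to reach $K_{i+1}$ from every $v\in K_i$ with probability at least $2^{-b_i2^{n_i}}=2^{-o(n_{i+1})}$. By Hoeffding's inequality, some order with this property contains at least $(\frac12-o(1))n_{i+1}$ ones. The concatenation of these finite orders is as required.

For Item 2, choose a prime $q$ with $1/q<\liminf_nD_h(n)/n$. Write $n=\sum_in^{(i)}q^i$ in base $q$, and put $f_x(n)=\sum_in^{(i)}x_i\in\mathbb F_q$. This number depends only on $x|_n$. Define the compact set
$$W=\{x\in\Omega\mid x_0=1,\text{ and }x_n=0\text{ whenever }n\ge1\text{ and }f_x(n)=0\}.$$
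When $x_0=1$, the function $f_x$ has exactly one zero in each interval $[aq,(a+1)q)$, $a\in\N$. So at most $n/q+1$ of the first $n$ digits are prescribed, which is at most $D_h(n)$ for large $n$. Tossing fair coins for the other digits and applying the mass distribution principle gives $\HH^h(W)\ge1$.

Suppose that Player I has a winning strategy under an order $\tau$ with infinitely many ones. Infinitely many plays are consistent with this strategy. Hence, for every $r$, some $r$ of them, $x^1,\dots,x^r$, are linearly independent over $\mathbb F_q$. Their restrictions to the first $J$ coordinates are already independent for some $J$.

If $n\ge1$ and $\tau_n=1$, then $f_{x^i}(n)\ne0$ for every $i$. Otherwise Player II would win by following $x^i$ up to stage $n$ and then playing $1$. On each interval $[aq^J,(a+1)q^J)$, the vector $(f_{x^1}(n),\dots,f_{x^r}(n))$ is a surjective affine function of the lowest $J$ digits of $n$, so it is equidistributed in $\mathbb F_q^r$. Thus $\tau$ has upper density at most $(1-1/q)^r$ for every $r$, that is, density $0$. Since $W$ is closed, Player II wins under every order of positive upper density.
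\end{proof}

\appendix
\section{Proofs from Sections~\ref{sec:pos} and~\ref{sec:exc}}\label{app}
In this appendix we prove the two auxiliary lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:thick}]
Consider the following game, which starts from the empty word. At a word $v$ of length $n_i$, Player 1 offers a set containing a proportion of at least $2^{-b_i}$ of the extensions of $v$ of length $n_{i+1}$. Player 2 moves to one of the offered words. Player 1 wins if and only if the limit sequence lies in $W$. By Martin's theorem, the game is determined.

If Player 1 has a winning strategy, let $K_i$ be the set of words of length $n_i$ that can arise when she follows it. Each such word determines the history that led to it, so all three properties hold.

Suppose instead that Player 2 has a winning strategy. We attach histories consistent with it to some words, beginning with the empty history for the empty word. Suppose that a word $v$ of length $n_i$ has a history, and let $w$ be an extension of $v$ of length $n_{i+1}$. If Player 2 answers some legal offer after this history by $w$, fix one such offer and attach the extended history to $w$. Otherwise, call $w$ \emph{rejected}.

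The rejected extensions of $v$ form a proportion smaller than $2^{-b_i}$, since otherwise they would themselves be a legal offer. Every $x\in W$ has a rejected prefix, since otherwise $x$ would be an outcome of Player 2's winning strategy. Therefore
$$\HH^h_0(W)\le\sum_{i\in\N}2^{-b_i}2^{n_{i+1}}h(2^{-n_{i+1}})=\sum_{i\in\N}2^{D_h(n_{i+1})-b_i},$$
contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:content}]
For sets of words $P$ and $Q$, let $P\vee Q$ be the set of prefix-minimal words in $P\cup Q$. It covers $\cyl P\cup\cyl Q$. Remove one copy of each of its words from the multiset union of $P$ and $Q$. A point of $\cyl P\cap\cyl Q$ has at least two prefixes in this multiset, and only one of them is removed. Hence
\begin{equation}\label{eq:merge}
c(P\vee Q)+\mathcal C(\cyl P\cap\cyl Q)\le c(P)+c(Q).
\end{equation}
Taking infima over covers gives the first claim.

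For the second claim, we may assume that $\sup_n\mathcal C(A_n)<\infty$. Let $\varepsilon>0$, and choose covers $Q_n$ of $A_n$ with $c(Q_n)\le\mathcal C(A_n)+\varepsilon2^{-n}$. Put $P_1=Q_1$ and $P_{n+1}=P_n\vee Q_{n+1}$. Since $A_n\subseteq\cyl{P_n}\cap\cyl{Q_{n+1}}$, inequality \eqref{eq:merge} and induction give
$$c(P_n)\le\mathcal C(A_n)+\varepsilon(1-2^{-n}).$$
The prefix-minimal words of $\bigcup_nQ_n$ cover $\bigcup_nA_n$, and each of them belongs to $P_n$ for all large $n$. Their total cost is thus at most $\sup_n\mathcal C(A_n)+\varepsilon$. The reverse inequality follows from monotonicity.
\end{proof}

\end{document}
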